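# An Extensional Model for the Ground Well-Founded Semantics of Higher-Order Logic Programs, Fully Abstract for Function-Free Definitional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rondogiannis and Symeonidou (2017) showed that the well-founded model of the ground instantiation of a higher-order logic program need not be extensional: two predicates can be equal as three-valued relations and still behave differently as arguments. We show that extensionality can be recovered without changing the answer to any query. We construct an extensional model over the chain $\mathit{false}<\dots<0_2<0_1<0<\mathit{true}$ in which every ground atom of every program receives exactly its well-founded value. For definitional programs, in which no predicate variable occurs only in a clause body, the model is *fully abstract*: two ground terms denote the same relation if and only if no context over the same individuals tells them apart. Finite contexts suffice in the absence of function symbols. In their presence we allow countably many clauses with countable bodies. For function-free programs we can decide whether the three-valued well-founded model is extensional and, in the definitional case, whether two predicates are interchangeable. Finally, every fully abstract, extensional, lattice-valued semantics that reads definitions as equations needs an infinite descending chain of truth values.

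## 1 Introduction

The purpose of an extensional semantics for higher-order logic programming is to let predicates be used as black boxes (Wadge 1991). Two predicates that denote the same relation should be interchangeable in every program. Ideally the converse also holds, so that the relation records everything a client can observe and nothing else. A semantics with both properties is called *fully abstract*.

One can give meaning to a higher-order program by building domains of relations (Wadge 1991), or by treating its ground instantiation as a propositional program (Bezem 1999). For positive definitional programs the two methods agree on ground atoms (Charalambidis et al. 2017). With negation, the obvious choice for the second method is the well-founded model (Van Gelder et al. 1991), which we call the *ground well-founded semantics*. Rondogiannis and Symeonidou (2017) proved that it is not extensional. They argued that one must either accept an unusual behaviour of negation or leave three-valued logic.

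Both options have been developed. The semantics based on approximation fixpoint theory (Charalambidis et al. 2018; Bogaerts et al. 2024) cancel double negations, and so answer some queries differently from the ground instantiation. The infinite-valued semantics (Charalambidis et al. 2014; Rondogiannis and Symeonidou 2018) record the stage at which each atom is decided, and so distinguish predicates that give the same well-founded answers in every program. Neither identifies what a predicate *is*, as a black box, under the ground well-founded semantics. This is the question we answer. Our contributions are the following:

- We give every program an extensional model whose values on ground atoms are exactly the well-founded ones (Theorems 1 and 2). As in Bezem's approach, variables that occur only in a body range over ground terms. The additional truth values are never denoted by ground atoms. They serve only as possible arguments of predicates.
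- We prove full abstraction at all types for definitional programs, with respect to contexts over the same individuals (Theorems 3 and 4). The contexts are ordinary finite programs if there are no function symbols, and countable infinitary programs otherwise.
- For function-free programs of any order, we show that extensionality of the three-valued well-founded model is decidable, and that interchangeability is decidable in the definitional case (Theorem 5). Stratification, the criterion of Rondogiannis and Symeonidou (2017), is only sufficient for extensionality.
- We show that a fully abstract, extensional, lattice-valued semantics that reads definitions as equations needs an infinite descending chain below the undefined value (Theorem 6).

The closest result we know is that of Charalambidis et al. (2026), who prove definability and a strong equivalence theorem for a higher-order *equilibrium* semantics over the single base type $o$. Their semantics also separates identity from double negation, but it concerns answer sets, and its equivalence is defined through its own equilibrium models. Their device of defining a non-total element by means of an extra Boolean argument reappears in Appendix C.

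Several other ideas are borrowed. Evaluating literals in two interpretations goes back to Przymusinska and Przymusinski (1990) and underlies the logic $HT^2$ (Cabalar et al. 2006). Our iteration is modelled on the well-founded inductions of Denecker and Vennekens (2007). The way we pass pairs as arguments is a two-colour version of the colouring used in higher-order model checking (Kobayashi and Ong 2009; Grellois and Melliès 2015; Salvati and Walukiewicz 2015). Deriving full abstraction from definability is the method of Plotkin (1977).

Section 2 explains the model informally. Section 3 fixes the language and Section 4 constructs the model. Sections 5, 6 and 7 treat agreement with the well-founded model, full abstraction and decidability. Section 8 discusses the truth domain and what remains open. The proofs are in the appendices.

## 2 An Intuitive Overview of the Model

The counterexample of Rondogiannis and Symeonidou (2017) is the following program, where `R` has type $o$ and `Q` has type $o\to o$:

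```
s Q ← Q (s Q)
p R ← R
q R ← ∼(w R)
w R ← ∼R
```

Both `p` and `q` are the identity on $\{\mathit{false},0,\mathit{true}\}$. Yet `s p` is false, since it depends on itself positively, while `s q` is undefined, since it depends on itself through negation.

The difference arises during the search for unfounded atoms. There an atom is *assumed* false: its positive occurrences fail, but its negation cannot yet be used. We make this state a truth value $0_1$, lying between $\mathit{false}$ and $0$, whose negation is $0$. Now `p` maps $0_1$ to $0_1$, confirming the assumption, while `q` maps it to $0$. They are different relations.

One new value is not enough. Consider:

```
k1 Y X ← Y, p X
k2 Y X ← Y, q X
```

If `Y` is already $0_1$, then `k1 Y` and `k2 Y` agree on all four values, although `s` has to treat them differently. To test how they use `X` we need a value $0_2<0_1$, and so on. We arrive at the chain
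$$\mathbb W:\qquad \mathit{false}<\dots<0_2<0_1<0_0=0<\mathit{true},$$
with $\neg\mathit{false}=\mathit{true}$, $\neg\mathit{true}=\mathit{false}$ and $\neg 0_k=0$. Conjunction and disjunction are infimum and supremum.

Unlike the values of Rondogiannis and Wadge (2005), these values do not count negations. For instance, $\neg\neg\neg v=\neg v$ holds in $\mathbb W$.

## 3 The Language $\mathcal H$ and its Ground Semantics

We use the language $\mathcal H$ of Rondogiannis and Symeonidou (2017). Its *predicate types* and *argument types* are
$$\pi::=o\mid\rho\to\pi,\qquad \rho::=\iota\mid\pi .$$
We put $\operatorname{ord}\iota=\operatorname{ord}o=0$ and $\operatorname{ord}(\rho\to\pi)=\max(\operatorname{ord}\rho+1,\operatorname{ord}\pi)$.

Terms of type $\iota$ are first-order terms. Terms of predicate type are built from predicate constants and variables by well-typed application. An *atom* is a term of type $o$. A *literal* is an atom $A$, a negated atom ${\sim}A$, or an equation $E_1\approx E_2$ between terms of type $\iota$. We fix the individual constants and function symbols of the program under study, and write $U$ for the set of ground terms of type $\iota$.

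**Definition 1.** A *clause for* $\mathsf p$ has the form $\mathsf p\,V_1\cdots V_n\leftarrow L_1,\dots,L_m$, where the head is an atom, the $V_i$ are distinct variables and the $L_j$ are literals. Its other variables are *local*. A *program* is a finite set of clauses. It is *definitional* if all local variables have type $\iota$, and *function-free* if it has no function symbols. Its *ground instantiation* $\mathsf{Gr(P)}$ is obtained by substituting ground terms of $\mathsf P$ for variables in all well-typed ways.

**Definition 2.** A *generalized program* consists of a set of predicate constants and an arbitrary set of clauses over them, with no local variables, whose bodies are arbitrary sets of literals. It is *countable* if all these sets are countable.

We regard a program as a countable generalized program by instantiating its local variables with its ground terms. This leaves $\mathsf{Gr(P)}$ unchanged. A clause for $\mathsf p$ then has exactly one ground instance with a given head $\mathsf p\,\vec E$.

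Let $\mathbf 3=\{\mathit{false},0,\mathit{true}\}$. Maxima and minima refer to the order $\mathit{false}<0<\mathit{true}$. The *Fitting order* is given by $0\preceq\mathit{false}$ and $0\preceq\mathit{true}$. A *valuation* maps ground atoms to $\mathbf 3$ and extends to ground literals as usual, with $\approx$ read as syntactic identity.

A set $X$ of ground atoms is *unfounded* for a valuation $Z$ if every ground clause with head in $X$ has a body literal that is false in $Z$ or is an atom of $X$. We call $Z$ *closed* if it makes true the head of every ground clause whose body it makes true, and makes false every member of every set unfounded for $Z$.

Let $M_0$ be everywhere $0$. Let $M_{\alpha+1}$ make true the heads of clauses whose bodies are true in $M_\alpha$, and make false the members of sets unfounded for $M_\alpha$. Take joins at limits. This sequence is $\preceq$-increasing, and its limit, the *well-founded model* $M_{\mathsf P}$, is the $\preceq$-least closed valuation (Van Gelder et al. 1991). Neither the definition nor these facts depend on bodies being finite or programs being countable.

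## 4 The Extensional Semantics of $\mathcal H$

We first describe how a predicate reacts to one assumption of falsity. An argument is given by a pair $(g^-,g^+)$, where $g^-$ is what is known and $g^+$ adds what is assumed false.

**Definition 3.** We define the *tables* and *pairs* of each type, with an order $\preceq$, by induction on types.

The tables of type $\iota$ are the elements of $U$, ordered by equality, and the pairs are the $(d,d)$ with $d\in U$.

Let $\pi=\rho_1\to\dots\to\rho_n\to o$, with $n\ge0$. Let $\mathcal A_\pi$ be the set of tuples $a=(a_1,\dots,a_n)$ of pairs of types $\rho_1,\dots,\rho_n$. We write $a^-$ for the tuple of the pairs $(a_i^-,a_i^-)$, and similarly $a^+$. A *table* of type $\pi$ is a $\preceq$-monotonic function $f:\mathcal A_\pi\to\mathbf 3$ such that
$$f(a)=\mathit{true}\ \text{ implies }\ f(a^-)=\mathit{true}.\tag{1}$$
A *pair* of type $\pi$ consists of tables $g^-\preceq g^+$ that are true at the same tuples. Tables are ordered pointwise, and pairs and tuples componentwise.

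Condition (1) says that truth never rests on an assumption. The pairs of type $o$ are $(\mathit{false},\mathit{false})$, $(0,\mathit{false})$, $(0,0)$ and $(\mathit{true},\mathit{true})$.

Where a pair is expected, a table $d$ stands for the *diagonal* pair $(d,d)$. We write $f(g)$ for the result of fixing the first argument of a table $f$ to be $g$. Pairs are applied to pairs by
$$f\cdot g=\bigl(f^-(g^-),\ f^+(g)\bigr).$$

An assignment $\eta$ of pairs to predicate constants and variables thus gives each term $E$ a pair $\langle E\rangle\eta$, function symbols being interpreted syntactically. Literals get values in $\mathbf 3$:
$$\operatorname{val}(A,\eta)=(\langle A\rangle\eta)^+,\qquad \operatorname{val}({\sim}A,\eta)=\neg(\langle A\rangle\eta)^-,$$
and an equation is true or false according as its sides are equal or not.

**Definition 4.** An *interpretation* $I$ of a generalized program assigns a table to each predicate constant. We call $(I,J)$ a pair if every $(I(\mathsf p),J(\mathsf p))$ is a pair. Let $(I,J,a)$ be the assignment that gives these pairs to the constants and the tuple $a$ to the head variables. Define
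$$\Phi(I,J)(\mathsf p)(a)=\max_{\text{clauses }\mathsf p\vec V\leftarrow\mathcal B}\ \ \min_{L\in\mathcal B}\ \operatorname{val}\bigl(L,(I,J,a)\bigr),$$
and write $\Phi(I)$ for $\Phi(I,I)$. We call $J$ an *unfounded extension* of $I$ if $(I,J)$ is a pair and $J\preceq\Phi(I,J)$.

**Lemma 1.** *Application, evaluation and $\Phi$ are well defined and $\preceq$-monotonic. Every $I$ with $I\preceq\Phi(I)$ has a greatest unfounded extension $\Gamma(I)$. The sequence that starts from the everywhere-$0$ interpretation, with $I_{\alpha+1}=\Gamma(\Phi(I_\alpha))$ and joins at limits, is increasing. Its limit $I_{\mathsf P}$ satisfies $\Phi(I_{\mathsf P})=\Gamma(I_{\mathsf P})=I_{\mathsf P}$.*

Tables are not yet an extensional semantics, since they take pairs as arguments and return tables. We obtain ordinary functions by passing to sequences of nested assumptions.

**Definition 5.** Let $S_\rho$ be the set of eventually constant sequences $x=(x_0,x_1,\dots)$ of tables of type $\rho$ such that each $(x_{i+1},x_i)$ is a pair. Write $x_\infty$ for the eventual value and $x^{(i)}$ for the pair $(x_\infty,x_i)$. For $x\in S_{\rho\to\pi}$ and $y\in S_\rho$, define $x\,y$ by
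$$(x\,y)_i=x_i\bigl(y^{(i)}\bigr).$$

We identify $S_\iota$ with $U$. The set $S_o$ consists of the constant sequences $\mathit{false}$ and $\mathit{true}$ and, for each $k\geq 0$, the sequence with $k$ entries $\mathit{false}$ followed by zeros. Calling the latter $0_k$ identifies $S_o$ with $\mathbb W$. The sets $S_\rho$ depend only on $U$.

**Definition 6.** The *extensional model* $\mathcal E_{\mathsf P}$ interprets each $\mathsf p$ by the constant sequence with value $I_{\mathsf P}(\mathsf p)$. Given values $\vec x$ for its variables, a term $E$ denotes the element $[\![E]\!]_{\vec x}$ obtained by application. Negated atoms are evaluated with the negation of $\mathbb W$, and equations by identity.

**Theorem 1.** *Let $\mathsf P$ be a generalized program.*

1. *Application maps $S_{\rho\to\pi}\times S_\rho$ to $S_\pi$. If $x\,y=x'\,y$ for all $y\in S_\rho$, then $x=x'$.*
2. *For every predicate constant $\mathsf p$ and all arguments $\vec x$,*
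$$[\![\mathsf p]\!]\,\vec x=\sup_{\text{clauses }\mathsf p\vec V\leftarrow\mathcal B}\ \ \inf_{L\in\mathcal B}\ [\![L]\!]_{\vec x}.$$

By the first part, $S_{\rho\to\pi}$ is a set of total functions from $S_\rho$ to $S_\pi$, so predicates denote $\mathbb W$-valued relations. By the second, every definition holds as an equation.

**Example 1.** In the program of Section 2, `p` denotes the identity on $\mathbb W$. The predicate `q` denotes the function that fixes $\mathit{false}$ and $\mathit{true}$ and sends every $0_k$ to $0$. □

## 5 Agreement with the Well-Founded Model

A ground term $N$ denotes a constant sequence. We call its value $k_N$ the *table of $N$*. Thus $k_{\mathsf p}=I_{\mathsf P}(\mathsf p)$ and $k_{NE}=k_N(k_E)$. In particular, ground atoms denote only $\mathit{false}$, $0$ or $\mathit{true}$.

**Theorem 2.** *For every generalized program $\mathsf P$, and so for every program of $\mathcal H$, we have $[\![A]\!]=M_{\mathsf P}(A)$ for all ground atoms $A$.*

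The ground well-founded model is therefore always the restriction of an extensional model to ground terms. It appears non-extensional because the ground terms supply too few arguments to tell predicates apart.

## 6 Definability and Full Abstraction

The values $0_k$ with $k>0$ cannot be written in a program. One might therefore expect the model to make distinctions that no program can observe. The next theorem rules this out. The idea is that a recursive clause can create an assumption of falsity and pass it to any predicate.

**Theorem 3.** *Every table of predicate type is the table of a constant in some generalized program. If $U$ is finite, this can be taken to be a program of $\mathcal H$ without local variables.*

**Definition 7.** A *context* for $\mathsf P$ is a generalized program $\mathsf Q$, over the same $U$, that has no clause for a constant of $\mathsf P$. It *separates* two ground terms $N,N':\pi$ of $\mathsf P$ if, for some atom $B$ whose only variable is $V:\pi$,
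$$M_{\mathsf P\cup\mathsf Q}(B\{V/N\})\ne M_{\mathsf P\cup\mathsf Q}(B\{V/N'\}).$$
The terms are *interchangeable* if no context separates them.

This definition refers only to ground instantiations. It also covers occurrences of $N$ inside the clauses of a context, since $V$ can be passed to all the predicates of $\mathsf Q$ as an extra argument.

**Theorem 4 (Full abstraction).** *Let $\mathsf P$ be a definitional program, and let $N,N'$ be ground terms of $\mathsf P$ of the same predicate type. The following are equivalent:*

1. *$N$ and $N'$ denote the same relation in $\mathcal E_{\mathsf P}$.*
2. *$N$ and $N'$ are interchangeable.*
3. *No countable context separates $N$ and $N'$.*

*If $\mathsf P$ is function-free, these are also equivalent to:*

4. *No context that is a program of $\mathcal H$ separates $N$ and $N'$.*

The same proof applies to a program with local predicate variables, provided these keep ranging over the ground terms of $\mathsf P$ when a context is added.

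**Example 2.** Add the clause `v R ← ∼(q R)` to the program of Section 2. By Theorem 1, both `v` and `w` denote $\neg$. They are therefore interchangeable, even as arguments of predicates that recurse through negation. The infinite-valued semantics gives them different denotations, since `v` raises the order of a true or false value by three and `w` raises it by one. □

## 7 Decidability for Function-Free Programs

We recall Bezem's notion of extensionality for $M_{\mathsf P}$. On ground terms, $\cong$ is identity at type $\iota$ and equality of well-founded values at type $o$. At type $\rho\to\pi$, we have $N\cong N'$ if $NE\cong N'E'$ whenever $E\cong E'$. The model $M_{\mathsf P}$ is *extensional* if $\cong$ is reflexive at all types.

**Theorem 5.** *For function-free programs $\mathsf P$ of $\mathcal H$, the interpretation $I_{\mathsf P}$ is computable. Consequently:*

1. *$M_{\mathsf P}$ is computed by a finite bottom-up tree automaton, which can be constructed from $\mathsf P$.*
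2. *It is decidable whether $M_{\mathsf P}$ is extensional.*
3. *For definitional $\mathsf P$, it is decidable whether two ground terms are interchangeable.*

Note that $\mathsf{Gr(P)}$ is usually infinite even for function-free programs. For definitional programs, evaluating a single ground atom can be viewed as an instance of higher-order model checking (Ong 2006). Parts 2 and 3 quantify over infinitely many terms and contexts.

## 8 The Necessity of the Truth Domain

The descending chain in $\mathbb W$ is forced by full abstraction. Let $\mathsf P_0$ be the following program, where `X`, `Y` have type $o$ and `Q`, `H` have type $o\to o$:

```
u ← ∼u                r Q ← u, Q (r Q)
ff ← ff               k H Y X ← Y, X
not X ← ∼X            k H Y X ← Y, ∼(not (H (and X Y)))
and X Y ← X, Y        g H Y ← r (k H Y)
a Y ← ff              b Y ← u, Y
```

**Theorem 6.** *Consider an interpretation of $\mathsf P_0$ in which $o$ denotes a lattice with an arbitrary negation operation, and function types denote sets of total functions. Suppose that:*

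- *at all arguments, each predicate equals the join of its clause bodies, read as meets;*
- *ground terms have equal denotations exactly when they are interchangeable.*

*Then the lattice has an infinite strictly descending chain that starts at the denotation of* `u`.

In the truth domain of Rondogiannis and Wadge (2005), the values below $0$ are well ordered. Hence no semantics of this kind over that domain, with `u` denoting $0$, is fully abstract. Below $0$, our domain consists of just the required chain and $\mathit{false}$.

Theorem 4 leaves some cases open. With function symbols it uses infinitary contexts, as is also done in work on strong equivalence (Harrison et al. 2017). We have not characterized interchangeability under finite contexts in that case. Nor have we treated contexts that introduce new individuals or enlarge the range of local predicate variables.

## Appendix A. Proofs of Lemma 1 and Theorem 1

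Two tables of predicate type are *compatible* if there is no tuple at which one is true and the other false. At type $\iota$, compatible means equal. Tables with a common upper bound are compatible. Conversely, a pairwise compatible family has a pointwise join $\sqcup$, which is again a table. For $b\in\mathcal A_\pi$, let $\chi_b$ be the table that is false at all $a\succeq b$ and $0$ elsewhere.

*Proof of Lemma 1.* If $f(g,a)$ is true, then so is $f(g^-,a^-)$. By monotonicity, so are $f(g,a^-)$ and $f(g^-,a)$. Hence $f(g)$ is a table, and it is true at the same tuples as $f(g^-)$. It follows that applying a pair to a pair gives a pair. Application is clearly monotonic.

By induction on $E$, the pair $\langle E\rangle\eta$ is monotonic in $\eta$, and its first component is determined by the first components of $\eta$. A pair of type $o$ whose second component is true has a true first component. Therefore
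$$\operatorname{val}(L,(I,J,a))=\mathit{true}\ \text{ implies }\ \operatorname{val}(L,(I,I,a^-))=\mathit{true}.\tag{2}$$
Negation, maximum and minimum are $\preceq$-monotonic on $\mathbf 3$. So $\Phi(I,J)(\mathsf p)(a)$ is monotonic in $(I,J)$ and in $a$, and it satisfies (1) by (2).

Suppose $I\preceq\Phi(I)$. Then $I$ is an unfounded extension of itself. All unfounded extensions of $I$ are true at the same tuples, so they have a join $J^*$, and $(I,J^*)$ is a pair. Each of them satisfies $J\preceq\Phi(I,J)\preceq\Phi(I,J^*)$. Hence $J^*\preceq\Phi(I,J^*)$, and $J^*=\Gamma(I)$ is the greatest one. Moreover, $J^*\preceq\Phi(J^*)$.

The property $I\preceq\Phi(I)$ holds initially and is also preserved by $\Phi$ and by joins of chains. So the sequence is well defined and increasing. At its limit, $I_{\mathsf P}\preceq\Phi(I_{\mathsf P})\preceq\Gamma(\Phi(I_{\mathsf P}))=I_{\mathsf P}$. □

*Proof of Theorem 1.* The sequence $x\,y$ is $\preceq$-decreasing and eventually equal to $x_\infty(y_\infty)$. Also
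$$(x\,y)^{(i)}=x^{(i)}\cdot y^{(i)}.\tag{3}$$
The right side is a pair, so all entries of $x\,y$ are true at the same tuples. Thus $x\,y\in S_\pi$.

If $x\ne x'$, then $x_i(g)\ne x'_i(g)$ for some $i$ and some pair $g$. Put $y_j=g^+$ for $j\le i$ and $y_j=g^-$ for $j>i$. Then $y\in S_\rho$ and $y^{(i)}=g$, so $(x\,y)_i\ne(x'\,y)_i$. This proves part 1.

For part 2, let $\eta_i=(I_{\mathsf P},I_{\mathsf P},\vec x^{\,(i)})$. By (3), $([\![E]\!]_{\vec x})^{(i)}=\langle E\rangle\eta_i$ for every term $E$. The negation of $v\in\mathbb W$ is the constant sequence $\neg v_\infty$. So for every literal $L$, the $i$-th entry of $[\![L]\!]_{\vec x}$ is $\operatorname{val}(L,\eta_i)$.

Suprema and infima in $\mathbb W$ are computed entrywise. The $i$-th entry of the right side of the equation is therefore $\Phi(I_{\mathsf P})(\mathsf p)(\vec x^{\,(i)})$. This equals $I_{\mathsf P}(\mathsf p)(\vec x^{\,(i)})$, the $i$-th entry of the left side. □

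## Appendix B. Proof of Theorem 2

Write $M=M_{\mathsf P}$, and let $Z$ be the valuation $Z(A)=k_A$. We prove $Z\preceq M$ and then $M\preceq Z$. When a ground atom $\mathsf p\vec E$ and a clause for $\mathsf p$ are under discussion, $\theta$ is the substitution of $\vec E$ for the head variables.

### B.1 The inequality $Z\preceq M$

A *derivation* is a well-ordered sequence of ground clauses with distinct heads, in which no body literal is false in $M$ and every unnegated body atom is the head of an earlier clause. The atoms that are not heads of a maximal derivation form a set unfounded for $M$. Hence
$$\text{some derivation }\sigma^*\text{ has among its heads every atom not false in }M.\tag{4}$$

For each derivation $\sigma$ we define a relation $R_\sigma$ between tables and ground terms, by induction on types. We write $R(d,N)$ if $R_\sigma(d,N)$ holds for all $\sigma$. A pair $g$ *matches $N$ at $\sigma$* if $R(g^-,N)$ and $R_\sigma(g^+,N)$. Tuples match componentwise.

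At type $\iota$, $R_\sigma$ is equality. At a predicate type, $R_\sigma(d,N)$ means that for every initial segment $\tau$ of $\sigma$, including $\sigma$ itself, and every tuple $a$ that matches ground terms $\vec E$ at $\tau$:

- if $d(a)$ is true, then $N\vec E$ is true in $M$;
- if $d(a)$ is false, then $N\vec E$ is not a head of $\tau$.

This relation is preserved by shortening $\sigma$, by decreasing $d$, and by joins of tables. By (4), $R(d,A)$ implies $d\preceq M(A)$ at type $o$.

Suppose $f$ matches $N$ and $g$ matches $E$ at $\sigma$. Then $f\cdot g$ matches $NE$ at $\sigma$. For the second component, this holds because $g$ matches $E$ at every initial segment of $\sigma$. For the first, it holds because the diagonal pair $g^-$ matches $E$ at every derivation.

Say that $\eta$ *matches $\theta$ at $\sigma$* if each $\eta(\mathsf p)$ matches $\mathsf p$ and each $\eta(V)$ matches $V\theta$ there. Then $\langle E\rangle\eta$ matches $E\theta$ at $\sigma$ for every term $E$. For literals this gives:

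(i) if $\operatorname{val}(L,\eta)$ is true, then $L\theta$ is true in $M$;

(ii) if $\operatorname{val}(L,\eta)$ is false, then $L\theta$ is false in $M$ or is an atom that is not a head of $\sigma$.

We write $R_\sigma(I)$ if $R_\sigma(I(\mathsf p),\mathsf p)$ holds for all $\mathsf p$, and similarly $R(I)$.

**Lemma 2.** *Let $(I,J)$ be a pair. If $R(I)$ holds, and $R_\tau(J)$ holds for every proper initial segment $\tau$ of $\sigma$, then $R_\sigma(\Phi(I,J))$ holds.*

*Proof.* Let $a$ match $\vec E$ at an initial segment $\tau$ of $\sigma$.

Suppose $\Phi(I,J)(\mathsf p)(a)$ is true. By (2), some clause for $\mathsf p$ has all its literals true under $(I,I,a^-)$, which matches $\theta$ at every derivation. By (i), the body of its instance is true in $M$, and hence so is $\mathsf p\vec E$.

Suppose $\Phi(I,J)(\mathsf p)(a)$ is false and $\mathsf p\vec E$ is the head of a clause $C$ of $\tau$. Let $\tau'$ be the part of $\tau$ before $C$. It is a proper initial segment of $\sigma$, so $(I,J,a)$ matches $\theta$ at $\tau'$. Every clause for $\mathsf p$ has a literal that is false under $(I,J,a)$. By (ii), $C$ has a body literal that is false in $M$ or is an atom that is not a head of $\tau'$. This contradicts the definition of a derivation. □

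Assume $R(I)$. Lemma 2 with $J=I$ gives $R(\Phi(I))$. If $J$ is an unfounded extension of $I$, then $J\preceq\Phi(I,J)$, so Lemma 2 gives $R_\sigma(J)$ by induction on the length of $\sigma$. Thus $R$ holds at every stage of the construction of $I_{\mathsf P}$. It follows that $R(k_A,A)$ for every ground atom $A$, and so $Z\preceq M$.

### B.2 The inequality $M\preceq Z$

It suffices to prove that $Z$ is closed. Write $I=I_{\mathsf P}$. If a ground clause with head $\mathsf p\vec E$ has its body true in $Z$, then
$$Z(\mathsf p\vec E)=I(\mathsf p)(k_{\vec E})=\Phi(I)(\mathsf p)(k_{\vec E})=\mathit{true}.$$

Now fix a set $X$ that is unfounded for $Z$. We turn $X$ into an unfounded extension of $I$. The difficulty is that making a table false at one tuple makes it false at all greater tuples, where it might already be true. The next two lemmas exclude this.

Define $K(d,N)$, for a table $d$ and a ground term $N$, by induction on types. It holds if $d$ is compatible with $k_N$ and, at a predicate type,
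$$d(\vec e\,)\ne\mathit{true}\quad\text{whenever } N\vec E\in X\text{ and }K(e_j,E_j)\text{ for all }j.\tag{5}$$
If $K(d,N)$ and $K(e,E)$, then $K(d(e),NE)$. Indeed, (5) is inherited, and both $d(e)$ and $k_{NE}$ lie below $(d\sqcup k_N)(e\sqcup k_E)$.

**Lemma 3.** *$K(k_N,N)$ holds for every ground term $N$.*

*Proof.* It suffices to prove $K(I'(\mathsf p),\mathsf p)$ for all $\mathsf p$ and all interpretations $I'$ that occur in the construction of $I$. Compatibility holds because $I'\preceq I$. Condition (5) holds initially. It is preserved by $\Gamma$ and by joins, since it concerns only the tuples at which a table is true.

Assume the claim for $I'$. Suppose that $\Phi(I')(\mathsf p)(\vec e\,)$ is true, where $\mathsf p\vec E\in X$ and $K(e_j,E_j)$ for all $j$. Some clause for $\mathsf p$ then has all its literals true under the diagonal assignment $\eta=(I',I',\vec e\,)$.

For each negated or unnegated body atom $B$ we have $K(\langle B\rangle\eta,B\theta)$. That is, $\langle B\rangle\eta$ is compatible with $Z(B\theta)$, and it is not true if $B\theta\in X$. Equations have the same value under $\eta$ as their instances. So no body literal of the instance is false in $Z$ or belongs to $X$. This contradicts the unfoundedness of $X$. □

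**Lemma 4.** *There are pairs $m_N=(k_N,m_N^+)$, one for each ground term $N$, such that $m_N^+=N$ at type $\iota$ and*
$$m_N^+=k_N\sqcup\bigsqcup\{\chi_{m_{\vec E}}: N\vec E\in X\}$$
*at predicate types. Moreover, $K(d,N)$ holds if and only if $d$ is compatible with $m_N^+$.*

*Proof.* We use induction on types, the case $\iota$ being trivial. Fix $\vec E$. We claim that $d$ is incompatible with $\chi_{m_{\vec E}}$ if and only if $d(\vec e\,)$ is true for some tables $e_j$ with $K(e_j,E_j)$.

If $d(a)$ is true for some $a\succeq m_{\vec E}$, then $d(a^+)$ is true. Each $a_j^+$ lies above $m_{E_j}^+$, so $K(a_j^+,E_j)$ by the induction hypothesis. Conversely, suppose $d(\vec e\,)$ is true and $K(e_j,E_j)$ for all $j$. The joins $e_j\sqcup m_{E_j}^+$ exist by the induction hypothesis. They form a diagonal tuple above $m_{\vec E}$ at which $d$ is true. This proves the claim.

Hence $K(d,N)$ holds exactly when $d$ is compatible with every table in the displayed join. Lemma 3, applied to $d=k_N$, shows that the join exists. It is true at the same tuples as $k_N$, so $m_N$ is a pair. □

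We have $m_{NE}\preceq m_N\cdot m_E$. The first components are equal, and $m_N^+(m_E)$ lies above $k_{NE}$ and is false at $m_{\vec F}$ whenever $NE\vec F\in X$.

Put $J(\mathsf p)=m_{\mathsf p}^+$, so that $(I,J)$ is a pair. By induction on terms $B$,
$$\langle B\rangle(I,J,m_{\vec E})\succeq m_{B\theta}.\tag{6}$$

Let $\mathsf p\vec E\in X$. Every clause for $\mathsf p$ has a literal whose instance is false in $Z$ or belongs to $X$. By (6), that literal is false under $(I,J,m_{\vec E})$. Hence $\Phi(I,J)(\mathsf p)\succeq\chi_{m_{\vec E}}$. Also $\Phi(I,J)\succeq\Phi(I)=I$. Together these give $J\preceq\Phi(I,J)$.

So $J$ is an unfounded extension of $I$, and $J=I$ by Lemma 1. For $A\in X$, (6) now gives $k_A\succeq m_A^+=\mathit{false}$. Thus $Z$ is closed. □

## Appendix C. Proof of Theorem 3

**Lemma 5.** *If $\mathsf Q$ is a context for a generalized program $\mathsf P$, then $I_{\mathsf P\cup\mathsf Q}$ agrees with $I_{\mathsf P}$ on the constants of $\mathsf P$.*

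*Proof.* Restriction to these constants commutes with $\Phi$ and with joins. Let $I\preceq\Phi(I)$. An unfounded extension of $I$ restricts to an unfounded extension of the restriction of $I$. Conversely, an unfounded extension of the restriction, completed by $I$ on the other constants, is an unfounded extension of $I$. So restriction also commutes with $\Gamma$. □

In particular, definitions that use disjoint sets of constants can be combined without changing their tables.

Let $f$ be a table of type $\pi=\rho_1\to\dots\to\rho_n\to o$. We use induction on $\operatorname{ord}\pi$. Our program contains the definitions of the lower-order tables needed below, the clauses introduced in Steps 1–3, and
$$\mathsf u\leftarrow{\sim}\mathsf u,\qquad \mathsf{not}\,W\leftarrow{\sim}W,\qquad \mathsf{eq}\,X\,Y\leftarrow X\approx Y.$$
Let $I$ be its interpretation given by Lemma 1. By Theorem 2 and Lemma 5, $I(\mathsf u)=0$. The tables of non-recursive constants can be read off from $I=\Phi(I)$.

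**Step 1: passing an assumption to an argument.** Let $\rho=\rho'_1\to\dots\to\rho'_m\to o$ be one of the $\rho_i$, and let $b\in\mathcal A_\rho$. For each $j$ such that $\rho'_j$ is a predicate type, define
$$e_j(w)=\begin{cases}b_j^+&\text{if }w^+=\mathit{false},\\ b_j^-&\text{otherwise.}\end{cases}$$
Since $b_j$ is a pair, $e_j$ is a table of type $o\to\rho'_j$. This type has order at most $\operatorname{ord}\rho<\operatorname{ord}\pi$, so $e_j$ is defined by a constant $\mathsf e_j$.

Let $b[W]$ be the sequence of terms whose $j$-th member is $\mathsf e_j\,W$, or the ground term $b_j$ if $\rho'_j=\iota$. Under $I$, it evaluates to $b^-$ when $W$ is $(0,0)$, and to $b$ when $W$ is $(0,\mathit{false})$. Add the clause
$$\mathsf r_b\,X\leftarrow\mathsf u,\ X\ b[\mathsf r_b\,X].$$
We claim that $I(\mathsf r_b)=\varphi$, where $\varphi(h)$ is false if $h^+(b)$ is false, and is $0$ otherwise.

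For the upper bound, let $(I',J')$ be a pair of interpretations below $I$ with $I'(\mathsf r_b)\preceq\varphi$. We show that $\Phi(I',J')(\mathsf r_b)\preceq\varphi$. This table is never true, because of the literal $\mathsf u$. Suppose it is false at $h$. Let $w$ and $c$ be the values of $\mathsf r_b\,X$ and $b[\mathsf r_b\,X]$ under $(I',J',h)$. Then $h^+(c)$ is false, and there are two cases.

- If $w^-=I'(\mathsf r_b)(h^-)$ is false, then $\varphi(h^-)$ is false, and hence so is $\varphi(h)$.
- Otherwise $w^-=0$, so $w\preceq(0,\mathit{false})$ and $c\preceq b$. Hence $h^+(b)$ is false, and so is $\varphi(h)$.

The bound is thus preserved by $\Phi$, by unfounded extensions and by joins. Therefore $I(\mathsf r_b)\preceq\varphi$.

For the lower bound, let $J$ be $I$ with the table of $\mathsf r_b$ replaced by $\varphi$. Then $(I,J)$ is a pair. Suppose $\varphi(h)$ is false. Under $(I,J,h)$ we have $w\succeq(0,\mathit{false})$, so $c\succeq b$ and $h^+(c)$ is false. Hence $J\preceq\Phi(I,J)$, and $J=I$ by Lemma 1. This proves the claim.

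**Step 2: recognizing arguments.** For each $c\in\mathcal A_\pi$ we define a constant $\mathsf t_c$ with table $\chi_c$. It has one clause $\mathsf t_c\,\vec X\leftarrow\mathsf u,L$ for each literal $L$ listed below, as $i$ and $b\in\mathcal A_{\rho_i}$ vary.

| Condition | Literal $L$ | $L$ is false at $a$ exactly when |
|---|---|---|
| $\rho_i=\iota$ | ${\sim}(\mathsf{eq}\,X_i\,c_i)$ | $a_i=c_i$ |
| $c_i^+(b)=\mathit{false}$ | $\mathsf r_b\,X_i$ | $a_i^+(b)=\mathit{false}$ |
| $c_i^-(b)=\mathit{false}$ | ${\sim}(\mathsf{not}\,(\mathsf r_b\,X_i))$ | $a_i^-(b)=\mathit{false}$ |
| $c_i^-(b)=\mathit{true}$ | ${\sim}(X_i\ b[\mathsf u])$ | $a_i^-(b)=\mathit{true}$ |

The last line uses (1), since that literal has the value $\neg a_i^-(b^-)$. The two components of a pair are true at the same tuples, so all the listed literals are false at $a$ exactly when $c\preceq a$. In that case $I(\mathsf t_c)(a)$ is false. Otherwise it is $0$, because every body contains $\mathsf u$.

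**Step 3: defining $f$.** Let $T$ be the set of diagonal tuples at which $f$ is true, and let $F$ be the set of all tuples at which $f$ is false. For $c\in T$ and $c'\in F$ we construct a literal $L_{c,c'}$ that is true at all $a\succeq c$ and false at all $a\succeq c'$.

Since $f$ is monotonic, $c$ and $c'$ have no common upper bound. So for some $i$ the tables $c_i$ and $(c'_i)^+$ are incompatible, for otherwise their joins would form such a bound.

If $\rho_i=\iota$, take $X_i\approx c_i$. Otherwise, one of the two tables is true and the other false at some tuple $b$. Replacing $b$ by $b^+$, we may assume that $b$ is diagonal, so that $b[\mathsf u]$ evaluates to $b$.

- If $c_i(b)$ is true, take $X_i\ b[\mathsf u]$.
- If $c_i(b)$ is false, then $(c'_i)^+(b)$ is true, and hence so is $(c'_i)^-(b)$. Take ${\sim}(X_i\ b[\mathsf u])$.

Finally, add the clauses
$$\begin{aligned}
\mathsf d\,\vec X&\leftarrow\mathsf u,\ \{\mathsf t_{c'}\,\vec X: c'\in F\},\\
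\mathsf d\,\vec X&\leftarrow{\sim}(\mathsf t_c\,\vec X),\ \{L_{c,c'}: c'\in F\}\qquad\text{for each }c\in T.
\end{aligned}$$
As $c$ is diagonal, the literal ${\sim}(\mathsf t_c\,\vec X)$ is true at $a$ if $c\preceq a$, and is $0$ otherwise. We check the three possible values of $f(a)$.

- If $f(a)$ is true, then $a^-\in T$, and the body for $c=a^-$ is true.
- If $f(a)$ is false, then $a\in F$. Every body contains a false literal, namely $\mathsf t_a\,\vec X$ or $L_{c,a}$.
- If $f(a)=0$, then no member of $T\cup F$ lies below $a$. The first body has value $0$, and no other body is true.

So $I(\mathsf d)=f$. If $U$ is finite, there are finitely many tables of each type, and the construction gives finitely many finite clauses. □

## Appendix D. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Statement 1 says that $k_N=k_{N'}$. By Lemma 5, this remains true in $\mathsf P\cup\mathsf Q$ for every context $\mathsf Q$. Then $B\{V/N\}$ and $B\{V/N'\}$ have the same table, and so the same well-founded value by Theorem 2. Thus 1 implies 2, which clearly implies 3 and 4.

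Conversely, suppose $k_N(b)\ne k_{N'}(b)$ for some $b\in\mathcal A_\pi$. The function $h\mapsto h^+(b)$ is a table of type $\pi\to o$. By Theorem 3, it is defined by a constant $\mathsf d$ in a generalized program $\mathsf Q$, whose constants we may take to be new. By Lemma 5 and Theorem 2, the atoms $\mathsf d\,N$ and $\mathsf d\,N'$ have the well-founded values $k_N(b)$ and $k_{N'}(b)$ in $\mathsf P\cup\mathsf Q$. So $\mathsf Q$ separates the terms. If $\mathsf P$ is function-free, then $\mathsf Q$ is a program of $\mathcal H$, and so 4 implies 1.

To show that 3 implies 1, we cut $\mathsf Q$ down to a countable context. Let $M$ be the well-founded model of $\mathsf P\cup\mathsf Q$, let $M_\alpha$ be its stages, and let $\sigma^*$ be as in (4). We select constants, clauses, and literals within selected clauses. Start with $\mathsf d$ and all of $\mathsf P$, and select every constant that occurs in a selected head or literal. For each ground atom $A$ over the selected constants, apply these rules:

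(a) If $A$ is a head of $\sigma^*$, select a clause that has the corresponding member of $\sigma^*$ as an instance.

(b) If $A$ first becomes true in $M_{\alpha+1}$, select a clause whose instance with head $A$ has its body true in $M_\alpha$.

(c) If $A$ is not true in $M$, then in each selected clause for the predicate of $A$, select a literal whose instance is not true in $M$.

(d) If $A$ first becomes false in $M_{\alpha+1}$, then in each such clause select a literal whose instance is false in $M_\alpha$ or is an atom false in $M_{\alpha+1}$.

Since $U$ is countable, $\omega$ rounds give a countable selection closed under the rules. Deleting everything else leaves $\mathsf P\cup\mathsf Q'$, where $\mathsf Q'$ is a countable context. Let $M'$ be its well-founded model, and let $Z$ be the restriction of $M$ to its ground atoms.

By induction on $\alpha$, the restriction of $M_\alpha$ lies below $M'$. In the successor step, the true atoms are handled by (b), and by (d) the remaining atoms that are false in $M_{\alpha+1}$ form a set unfounded for $M'$. Hence $Z\preceq M'$.

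Next, $Z$ is closed for $\mathsf P\cup\mathsf Q'$. By (c), a clause whose body is true has a true head. Suppose a set unfounded for $Z$ contained a head of $\sigma^*$, and take the earliest one. The clause selected for it by (a) has no false literal, and its unnegated atoms are earlier heads, which is a contradiction. By (4), every set unfounded for $Z$ is therefore false in $Z$. Hence $M'\preceq Z$.

Thus $M'=Z$, and $\mathsf Q'$ separates $N$ and $N'$. □

*Proof of Theorem 5.* As $U$ is finite, the tables and pairs of each type form finite computable sets. Only finitely many types have ground terms, since a ground term of predicate type is a constant applied to some arguments.

For a pair $(I,J)$, we compute the set of values of ground terms of each type by closing the values of the constants under application. Letting the local variables range over these finite sets computes $\Phi(I,J)$. We compute $\Gamma$ by exhaustive search. The sequence of Lemma 1 increases in a finite poset, so $I_{\mathsf P}$ is computable.

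The equation $k_{NE}=k_N(k_E)$ defines a finite bottom-up tree automaton, which computes $M_{\mathsf P}$ by Theorem 2. This proves part 1.

By induction on types, whether $N\cong N'$ depends only on $k_N$ and $k_{N'}$. The induced relation is computed by quantifying over the finitely many tables of ground terms. Its reflexivity can therefore be checked, which proves part 2.

For part 3, compare $k_N$ with $k_{N'}$ and apply Theorem 4. □

## Appendix E. Proof of Theorem 6

We first compute some tables of $\mathsf P_0$. The argument of Step 1 in Appendix C applies to $\mathsf r$, with the tuple consisting of the single pair $(0,\mathit{false})$ and with $W$ itself in place of $b[W]$. It shows that $k_{\mathsf r}(h)$ is false if $h^+$ is false at $(0,\mathit{false})$, and is $0$ otherwise.

When $X$ is $(0,\mathit{false})$, the first clause for $\mathsf k$ has a false body. So for $H\in\{\mathsf a,\mathsf b\}$, the table of $\mathsf g\,H$ is false at a pair $y$ if
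$$\min\bigl(y^+,\ k_H(\min(0,y^-))\bigr)=\mathit{false},$$
and is $0$ otherwise. Now $k_{\mathsf a}$ is everywhere false, and $k_{\mathsf b}(y)=\min(0,y^+)$. It follows that $k_{\mathsf g\,\mathsf a}=k_{\mathsf a}$ and $k_{\mathsf g\,\mathsf b}=k_{\mathsf b}$.

By Theorem 4, $\mathsf g\,\mathsf a$ is interchangeable with $\mathsf a$, and $\mathsf g\,\mathsf b$ with $\mathsf b$. The atoms $\mathsf a\,\mathsf u$ and $\mathsf b\,\mathsf u$ are not interchangeable, since their well-founded values are $\mathit{false}$ and $0$.

Now take an interpretation as in the theorem, and use the constants as names for their denotations. Call a truth value $y$ *separating* if $\mathsf a\,y\ne\mathsf b\,y$. The denotation of $\mathsf u$ is separating. For any separating $y$,
$$\mathsf r\,(\mathsf k\,\mathsf a\,y)=\mathsf g\,\mathsf a\,y=\mathsf a\,y\ \ne\ \mathsf b\,y=\mathsf g\,\mathsf b\,y=\mathsf r\,(\mathsf k\,\mathsf b\,y).$$
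Hence the functions $\mathsf k\,\mathsf a\,y$ and $\mathsf k\,\mathsf b\,y$ differ at some $x$. The clauses give
$$\mathsf k\,H\,y\,x=(y\wedge x)\vee\bigl(y\wedge\neg\neg H(x\wedge y)\bigr),$$
so $x\wedge y$ is separating. Moreover $x\wedge y\ne y$, since otherwise both functions would take the value $y$ at $x$, by absorption.

Every separating value therefore has a strictly smaller separating value. Starting from the denotation of $\mathsf u$, we obtain the required chain. □
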